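# Separating Pay from Sorting in Censored Selection Models: A Sharp Condition for Identification with Three Instrument Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distribution regression models with censored selection, a worker is offered the same wage at all hours, so any dependence between wages and hours is read as sorting. We let hours affect wages heterogeneously, and we also let sorting vary with hours. Consider a bounded category of hours within which pay does not change. Assume that an instrument is excluded from the distribution of the potential wage and from its local Gaussian correlations with hours at both ends of the category, and that its three values move both ends in the same direction. For non-degenerate wage levels and correlations, we prove that the potential wage distribution and the two correlations are jointly and globally identified if and only if three points computed from the hours distribution lie on a concave curve. This condition always holds when a scalar instrument enters the probit hours equations linearly. With two instrument values, the identifying equations leave an interval of solutions. When hours and wages vary smoothly, an analogous condition characterizes uniqueness of the solution, outside one observable exceptional case. For hours categories, we also prove a root-$n$ functional central limit theorem under standard sampling and compactness conditions.

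## 1. Introduction

Part-time workers earn less per hour than full-time workers. Jobs with short hours may pay any given person less, or people with low earning capacity may choose short hours. The first explanation concerns pay and the second concerns sorting. The distinction is central to research on the part-time penalty (Hirsch, 2005) and on the role of long hours in the gender wage gap (Goldin, 2014). It is hard to draw because each worker is observed at one level of hours, and non-workers have no observed wage.

Two recent papers use the local Gaussian representation of Chernozhukov, Fernández-Val and Luo (2025) (CFL) to treat one side of the problem each. Fernández-Val and Hong (2025) (FH) identify sorting that varies with hours, and find that its sign changes across the employment, full-time and overtime margins. Their model gives hours no effect on the offered wage. Chernozhukov, Fernández-Val, Han and Wüthrich (2026) (CFHW) identify heterogeneous effects of ordered and continuous treatments. They require local dependence to be the same at adjacent treatment thresholds, which excludes the kind of variation that FH report.

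This paper determines when both can be learned together. We use the exclusion restrictions of FH, applied to potential wages: the instrument changes neither their distribution nor their local correlation with hours. We need the second restriction at both ends of an hours category, whereas the identification theorem of FH needs it at one threshold. We do not assume rank invariance or rank similarity of wages, a scalar unobservable in the hours equation, monotone individual responses to the instrument, or large support.

Our main result concerns a bounded category of hours within which pay does not change, such as part-time work, full-time work, or a mass point at 40 hours. Let $a_z$ and $b_z$ be the normal scores of the hours distribution at the two ends of the category when the instrument equals $z\in\{1,2,3\}$, and suppose that both increase with $z$. The potential wage distribution and the two sorting parameters are identified at all non-degenerate parameter values if and only if the points $(a_z,b_z)$ lie on a concave curve. Under that condition the Jacobian of the identifying equations is also nonsingular at every such value. Two instrument values do not suffice.

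The condition involves only the distribution of hours, so it can be checked. It holds with equality in the Tobit and ordered probit models, and in the hours equation of FH whenever a scalar instrument enters linearly. In these models, the assumption that hours do not affect wages can be dropped and becomes testable.

We obtain a parallel characterization when hours and wages vary smoothly. For hours categories, we then give a two-step distribution regression estimator and a functional central limit theorem, deriving its identification and rank conditions from the first stage.

**Literature Review.** Parametric models of tied wages and hours go back at least to Moffitt (1984). Nonparametric control function methods use a scalar first-stage unobservable, and need large support to recover population distributions (Imbens and Newey, 2009; Fernández-Val, van Vuuren and Vella, 2024). With discrete instruments, Chernozhukov and Hansen (2005), Torgovitsky (2015), and D'Haultfœuille and Février (2015) restrict outcome ranks. Heckman, Urzua and Vytlacil (2006) and Lee and Salanié (2018) use continuous instruments that move the thresholds separately. Monotonicity in the instrument alone does not identify potential outcome distributions for a continuous treatment (Hoderlein, Holzmann, Kasy and Meister, 2017).

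The closest work is CFHW. Our equation (3) is their equation (3.6) under our exclusion restrictions, and it has the form of equation (3) of FH. Remark 3.3 of CFHW suggests that additional instrument values could support a more flexible dependence structure. Brinch, Mogstad and Wiswall (2017) use that idea for marginal treatment effects that are linear in parameters. Our contribution is to establish exactly when the nonlinear system has a unique solution.

Han and Vytlacil (2017), CFL and CFHW prove uniqueness with the theorem of Gale and Nikaido (1965). It does not apply directly here, because the parameters that generate valid probabilities do not form a rectangle. We use an inequality for truncated normal distributions and a count of boundary solutions. Chen, Liu and Zhang (2025) relax outcome exclusion in a model without hours effects and, as FH explain, assume global injectivity of their system.

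**Outline.** Section 2 states the identification results. Section 3 adds covariates and develops estimation. Section 4 concludes. The supplementary material (SM) contains the proofs.

## 2. Identification with Hours-Dependent Wages

### 2.1 Local Gaussian Representation

Let $S=\max(S^*,0)$ be hours, and let $Y^*(s)$ be the wage that a person would receive for working $s>0$ hours. We observe $S$, an instrument $Z$, and $Y=Y^*(S)$ when $S>0$. The model of FH has $Y^*(s)=Y^*$ for all $s$. Everything in this section can be read conditionally on covariates.

Write $\Phi$ and $\phi$ for the standard normal distribution function and density. Write $\Phi_2(\cdot,\cdot;\rho)$ for the standard bivariate normal distribution function with correlation $\rho$. Define
$$
\mu_z(t)=\Phi^{-1}\big(\Pr(S\le t\mid Z=z)\big),\qquad \nu_z(s,y)=\Phi^{-1}\big(\Pr(Y^*(s)\le y\mid Z=z)\big).
$$

**Lemma 1** (CFL, Lemma 2.1). *If $\mu_z(t)$ and $\nu_z(s,y)$ are finite, there is a unique $\rho_z(t,s,y)\in[-1,1]$ such that*
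$$
\Pr(S\le t,\,Y^*(s)\le y\mid Z=z)=\Phi_2\big(\mu_z(t),\nu_z(s,y);\rho_z(t,s,y)\big).\tag{1}
$$

The lemma places no restriction on the joint distribution. Variation of $\nu_z$ with $s$ is the effect of hours on pay. Variation of $\rho_z$ with $t$ is the difference in sorting across margins of labor supply.

### 2.2 Identification for Hours Categories

Let $C=(s_-,s_+]$, with $0\le s_-<s_+<\infty$, be a category on which $Y^*(s)=Y_C^*$ does not depend on $s$. Potential wages outside $C$ are unrestricted. A single mass point $s_+$ is covered by replacing the event $\{S\le s_-\}$ with $\{S<s_+\}$ throughout. Put
$$
a_z=\mu_z(s_-),\qquad b_z=\mu_z(s_+),\qquad \pi_z=\Phi(b_z)-\Phi(a_z).
$$

**Assumption 1** (Exclusion Restrictions for a Category). $Z$ takes the values $1,2,3$, each with positive probability, and:

1. *Non-degeneracy:* $-\infty<a_z<b_z<\infty$ for each $z$.
2. *Relevance:* $a_1<a_2<a_3$ and $b_1<b_2<b_3$.
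3. *Outcome exclusion:* $\Pr(Y_C^*\le y\mid Z=z)=\Phi(\nu(y))$ for all $y$ and $z$.
4. *Sorting exclusion:* whenever $\nu(y)$ is finite, the local correlations of $Y_C^*$ in (1) at $t=s_-$ and $t=s_+$ lie in $(-1,1)$ and do not depend on $z$. We denote them by $\rho_-(y)$ and $\rho_+(y)$.

The functions $\rho_-$ and $\rho_+$ may differ. Call a wage level $y$ *interior* if $0<\Pr(Y\le y\mid S\in C,Z=z)<1$ for every $z$. At such a level $\nu(y)$ is finite, and the observed probabilities
$$
p_z=\Pr(S\in C,\,Y\le y\mid Z=z)\in(0,\pi_z)\tag{2}
$$
satisfy
$$
p_z=P_z(\vartheta):=\Phi_2(b_z,\nu;\rho_+)-\Phi_2(a_z,\nu;\rho_-),\qquad \vartheta=(\nu,\rho_-,\rho_+),\tag{3}
$$
where we omit the argument $y$. Let $P=(P_1,P_2,P_3)$, and define the admissible set
$$
\mathcal A=\{\vartheta\in\mathbb R\times(-1,1)^2:\ 0<P_z(\vartheta)<\pi_z\text{ for every }z\}.
$$
Every solution of (3) belongs to $\mathcal A$. The first-stage condition is
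$$
\frac{b_2-b_1}{a_2-a_1}\ \ge\ \frac{b_3-b_2}{a_3-a_2}.\tag{4}
$$

**Theorem 1** (Identification of Pay and Sorting). *Suppose that Assumption 1 holds.*

*(i) If (4) holds, then $P$ is injective on $\mathcal A$ and its Jacobian is nonsingular throughout $\mathcal A$. Hence $\Pr(Y_C^*\le y)$, $\rho_-(y)$ and $\rho_+(y)$ are point identified at every interior $y$.*

*(ii) If (4) fails, then $P$ is not injective on $\mathcal A$. For the given distribution of $(S,Z)$, there are two models with two-valued $Y_C^*$ that satisfy Assumption 1, generate the same observed distribution, and have different values of $\vartheta$ at an interior $y$.*

*(iii) At every interior $y$, the solutions of any two of the equations (3) form a smooth arc, along which $\nu$ ranges over a non-degenerate interval. If $Z$ takes only those two values and $Y_C^*$ is two-valued, this arc is the identified set.*

The distribution identified in part (i) refers to the whole population, including non-workers. Wages can be continuous, discrete or mixed.

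The proof has three steps. First, $P_z$ is increasing in $\nu$ at every admissible point, although it need not be elsewhere. Second, the equations for $z=1$ and $z=3$ define a single arc, because they have at most two solutions with a correlation equal to $\pm1$. Third, along this arc the equation for $z=2$ can be crossed in only one direction. The last step uses a convexity property: as the truncation points of a normal variable move along an increasing line, its density at the upper truncation point is a strictly convex function of its mean.

**Remark 1** (When condition (4) holds). In Tobit and ordered probit models, $b_z-a_z$ is constant, so (4) holds with equality however the instrument enters the index. In a probit distribution regression that is linear in a scalar instrument, $a_z$ and $b_z$ are both affine in that instrument. Then (4) again holds with equality, and relevance means that the two slopes are nonzero and have the same sign.

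**Remark 2** (Comparison with FH and CFHW). FH solve (3) for $\rho_+$ alone. They first obtain $(\nu,\rho_-)$ from the wages of everyone with $S>s_-$, which is possible because hours do not affect wages. CFHW impose $\rho_-=\rho_+$ in their condition (2.5) and solve for two unknowns. Theorem 1 removes both restrictions, at the cost of a third instrument value and condition (4).

The four empirical specifications of FH already omit the instrument from the sorting index at all three of their thresholds. Their instrument is also linear given marital status. Theorem 1 therefore covers that design if the estimated slopes satisfy the sign condition in Remark 1, which we have not checked.

**Remark 3** (A richer instrument does not replace concavity). With more than three instrument values, one triple that satisfies Assumption 1 and (4) is enough. Without such a triple, even a continuum of values that satisfy relevance can fail to identify $\Pr(Y_C^*\le y)$. SM A.3 gives an example.

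### 2.3 Identification for Continuous Hours

We now let pay change continuously with hours. Fix $s>0$ and a wage level $y$.

**Assumption 2** (Exclusion Restrictions at a Point). $Z$ takes the values $1,2,3$, each with positive probability, and:

1. *Smoothness:* there are open intervals $I\subset(0,\infty)$ and $\mathcal Y$, containing $s$ and $y$, such that the paths of $Y^*(\cdot)$ are continuous on $I$. For each $z$, $\mu_z$ is continuously differentiable on $I$ with positive derivative, and $\nu_z$ is finite and continuous on $I\times\mathcal Y$. On $I^2\times\mathcal Y$, $|\rho_z|<1$ and both $\rho_z$ and $\partial_t\rho_z$ are continuous.
2. *Relevance:* $\mu_1(s)<\mu_2(s)<\mu_3(s)$.
3. *Outcome exclusion:* $\nu_z(s,y)=\nu$ for each $z$.
4. *Sorting exclusion:* $\rho_z(s,s,y)=\rho$ and $\partial_t\arcsin\rho_z(t,s,y)|_{t=s}=\kappa$ for each $z$.

The parameter $\kappa$ measures how fast sorting changes with hours. Condition (2.6) of CFHW sets $\kappa=0$.

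Write $\mu_z=\mu_z(s)$ and $d_z=\mu_z'(s)$. We show in SM A.4 that the conditional distribution of the observed wage has a continuous version near $(s,y)$. Its value $q_z=\Pr(Y\le y\mid S=s,Z=z)$ satisfies
$$
q_z=\Phi(w_z)+\frac{\kappa}{d_z}\,\phi(w_z),\qquad w_z=\frac{\nu-\rho\mu_z}{\sqrt{1-\rho^2}}.\tag{5}
$$
The counterpart of (4) is
$$
\frac{d_2-d_1}{\mu_2-\mu_1}\ \ge\ \frac{d_3-d_2}{\mu_3-\mu_2}.\tag{6}
$$

**Theorem 2** (Identification with Continuous Hours). *Under Assumption 2, equation (5) holds.*

*(i) Suppose that (6) holds and $0<q_z<1$ for each $z$. Then $(\nu,\rho,\kappa)$ is point identified as the unique solution of (5), unless both $d_1=d_2=d_3$ and $q_1=q_2=q_3$. In that case (5) implies $\rho=0$ and does not restrict $\nu$.*

*(ii) If (6) fails, then (5) has more than one solution for some $(q_1,q_2,q_3)\in(0,1)^3$.*

Part (ii) is a statement about the equations only. Condition (6) holds with equality in the Tobit model, and in a distribution regression that is linear in a scalar instrument.

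Unlike in Theorem 1, the Jacobian can be singular at identified points. Under (6), this happens exactly when $d_z-\kappa w_z$ does not depend on $z$, as with a Tobit first stage and $\kappa=0$. We therefore develop estimation for categories only.

## 3. Distribution Regression with Hours Effects

### 3.1 Model

Let $Z=(X',Z_1)'$, where $X$ contains a constant and the covariates, and $Z_1$ is a scalar instrument. For the category $C$ and wage levels $y$ in a set $\mathcal Y$, we specify
$$
\begin{gathered}
\Pr(S\le s_\pm\mid Z)=\Phi(Z'\mu_\pm),\qquad \Pr(Y_C^*\le y\mid Z)=\Phi(X'\beta(y)),\\
\Pr(S\le s_\pm,\,Y_C^*\le y\mid Z)=\Phi_2\big(Z'\mu_\pm,\,X'\beta(y);\,\tanh(X'\delta_\pm(y))\big).
\end{gathered}\tag{7}
$$
Up to sign conventions, this is the specification of FH with a separate wage equation for each category, and with the instrument omitted from the sorting index at both ends.

Let $\mu=(\mu_-,\mu_+)$ and $\gamma=(\beta,\delta_-,\delta_+)$. Then $\Pr(Y\le y\mid S\in C,Z=z)=q(z;\gamma(y),\mu)$, where
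$$
q(z;\gamma,\mu)=\frac{\Phi_2(z'\mu_+,x'\beta;\tanh(x'\delta_+))-\Phi_2(z'\mu_-,x'\beta;\tanh(x'\delta_-))}{\Phi(z'\mu_+)-\Phi(z'\mu_-)}.
$$

### 3.2 Functionals

If everyone worked in category $C$, the wage distribution would be $F_C(y)=\mathrm E[\Phi(X'\beta(y))]$. With thresholds at 0, 34 and 40 hours, Theorem 1 applies to part-time and full-time work. The overtime category has only one end, so Theorem 2.1 of CFL applies to it under the corresponding exclusion restrictions.

For two categories $C$ and $C'$, the observed difference in wage distributions is
$$
F_{Y\mid S\in C}-F_{Y\mid S\in C'}=\underbrace{F_C-F_{C'}}_{\text{Pay}}+\underbrace{(F_{Y\mid S\in C}-F_C)-(F_{Y\mid S\in C'}-F_{C'})}_{\text{Sorting and composition}}.
$$
Both terms are identified wherever $F_C$ and $F_{C'}$ are. The model of FH implies that the first term is zero.

### 3.3 Estimation

Let $D_i=1(S_i\in C)$.

**Algorithm 1** (Two-Step Estimator).

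**Step 1.** Obtain $\hat\mu_-$ and $\hat\mu_+$ from probit regressions of $1(S_i\le s_-)$ and $1(S_i\le s_+)$ on $Z_i$.

**Step 2.** For each $y\in\mathcal Y$, compute
$$
\hat\gamma(y)\in\arg\min_{\gamma\in\Gamma}\ \sum_{i=1}^n D_i\,\big[1(Y_i\le y)-q(Z_i;\gamma,\hat\mu)\big]^2.
$$

We use least squares because the criterion remains defined at trial values where $q$ falls outside $[0,1]$.

### 3.4 Uniform Inference

**Assumption 3** (Sampling and Design).

1. The observations $W_i=(S_i,Y_i,Z_i)$ are independent and identically distributed, and (7) holds.
2. $Z$ has compact support, on which $z'\mu_-<z'\mu_+$, and $\mathrm E[ZZ']$ is nonsingular.
3. The coefficients of $Z_1$ in $\mu_-$ and $\mu_+$ are nonzero and have the same sign. Almost surely, the support of $Z_1$ given $X$ has at least three points.
4. $\mathcal Y$ is compact, possibly finite. The map $y\mapsto\gamma(y)$ is continuous on $\mathcal Y$, with values in the interior of the compact set $\Gamma$. For each $y\in\mathcal Y$, $0<q(Z;\gamma(y),\mu)<1$ almost surely.

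Let $q_y$, $\dot q_{\gamma,y}$ and $\dot q_{\mu,y}$ denote $q$ and its gradients at $(Z;\gamma(y),\mu)$. Put
$$
H_y=\mathrm E[D\,\dot q_{\gamma,y}\dot q_{\gamma,y}'],\qquad J_y=\mathrm E[D\,\dot q_{\gamma,y}\dot q_{\mu,y}'],
$$
and let $\psi_\mu$ be the stacked influence function of the two probit estimators.

**Theorem 3** (FCLT for $\hat\gamma$). *Under Assumption 3, $\gamma(y)$ is identified and the smallest eigenvalue of $H_y$ is bounded away from zero on $\mathcal Y$. Uniformly in $y\in\mathcal Y$,*
$$
\sqrt n\,\big(\hat\gamma(y)-\gamma(y)\big)=\frac1{\sqrt n}\sum_{i=1}^n\psi_y(W_i)+o_P(1),\qquad
\psi_y=H_y^{-1}\big[D\,(1(Y\le y)-q_y)\,\dot q_{\gamma,y}-J_y\psi_\mu\big].
$$
*This process converges weakly in $\ell^\infty(\mathcal Y)^{\dim\gamma}$ to a centered Gaussian process with covariance function $\mathrm E[\psi_y\psi_{y'}']$.*

The theorem covers the cases of no sorting, constant sorting and no hours effect. The expansions for different categories hold jointly, because they are sums over the same observations.

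## 4. Conclusion

Under outcome and sorting exclusion, the effect of hours on wages can be separated from sorting that varies with hours. For an hours category and three instrument values that move both of its ends in the same direction, concavity of the first stage is necessary and sufficient for global identification at non-degenerate parameter values. Standard hours equations satisfy it. As in the earlier literature, sorting exclusion is a substantive assumption tied to the Gaussian representation. We do not treat instruments that move the two ends in opposite directions, or estimation with continuous hours.

## References

Brinch, C., M. Mogstad and M. Wiswall (2017). Beyond LATE with a discrete instrument. *Journal of Political Economy* 125, 985–1039.

Chen, S., N. Liu and H. Zhang (2025). Distribution regression with censored selection. *Journal of Econometrics*.

Chernozhukov, V., I. Fernández-Val, S. Han and K. Wüthrich (2026). Estimating causal effects of discrete and continuous treatments with binary instruments. arXiv:2403.05850, September 2026 version.

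Chernozhukov, V., I. Fernández-Val and S. Luo (2025). Distribution regression with sample selection and UK wage decomposition. *Journal of Political Economy*. Numbering follows arXiv:1811.11603, November 2026 version.

Chernozhukov, V. and C. Hansen (2005). An IV model of quantile treatment effects. *Econometrica* 73, 245–261.

D'Haultfœuille, X. and P. Février (2015). Identification of nonseparable triangular models with discrete instruments. *Econometrica* 83, 1199–1210.

Fernández-Val, I. and S. Hong (2025). A distribution regression approach to censored selection models. arXiv:2505.10814.

Fernández-Val, I., A. van Vuuren and F. Vella (2024). Nonseparable sample selection models with censored selection rules. *Journal of Econometrics* 240, 105088.

Fonseca, I. and W. Gangbo (1995). *Degree Theory in Analysis and Applications*. Oxford University Press.

Gale, D. and H. Nikaido (1965). The Jacobian matrix and global univalence of mappings. *Mathematische Annalen* 159, 81–93.

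Goldin, C. (2014). A grand gender convergence: Its last chapter. *American Economic Review* 104, 1091–1119.

Han, S. and E. Vytlacil (2017). Identification in a generalization of bivariate probit models with dummy endogenous regressors. *Journal of Econometrics* 199, 63–73.

Heckman, J., S. Urzua and E. Vytlacil (2006). Understanding instrumental variables in models with essential heterogeneity. *Review of Economics and Statistics* 88, 389–432.

Hirsch, B. (2005). Why do part-time workers earn less? The role of worker and job skills. *Industrial and Labor Relations Review* 58, 525–551.

Hoderlein, S., H. Holzmann, M. Kasy and A. Meister (2017). Corrigendum: Instrumental variables with unrestricted heterogeneity and continuous treatment. *Review of Economic Studies* 84, 964–968.

Imbens, G. and W. Newey (2009). Identification and estimation of triangular simultaneous equations models without additivity. *Econometrica* 77, 1481–1512.

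Lee, S. and B. Salanié (2018). Identifying effects of multivalued treatments. *Econometrica* 86, 1939–1963.

Moffitt, R. (1984). The estimation of a joint wage-hours labor supply model. *Journal of Labor Economics* 2, 550–566.

Torgovitsky, A. (2015). Identification of nonseparable models using instruments with small support. *Econometrica* 83, 1185–1197.

van der Vaart, A. and J. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

---

# SUPPLEMENTARY MATERIAL

## A. Proofs

### A.1 Notation and Auxiliary Results for Theorem 1

Write $\rho_-=\sin\theta$ and $\rho_+=\sin(\theta+\kappa)$, with $\theta$ and $\theta+\kappa$ in $(-\pi/2,\pi/2)$. Let $\sigma_\pm=\sqrt{1-\rho_\pm^2}$ and
$$
l_z=\frac{a_z-\rho_-\nu}{\sigma_-},\qquad u_z=\frac{b_z-\rho_+\nu}{\sigma_+}.
$$
With $\sigma=\sqrt{1-\rho^2}$ and $x=(a-\rho\nu)/\sigma$, the derivatives of $\Phi_2(a,\nu;\rho)$ in $\nu$ and $\rho$ are $\phi(\nu)\Phi(x)$ and $\phi(\nu)\phi(x)/\sigma$. In the coordinates $(\nu,\theta,\kappa)$, therefore,
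$$
\nabla P_z=\phi(\nu)\,\big(\Phi(u_z)-\Phi(l_z),\ \ \phi(u_z)-\phi(l_z),\ \ \phi(u_z)\big).\tag{A.1}
$$

Equation (3) is preserved by each of two substitutions:

- **Reflection:** $(a_z,b_z,\rho_-,\rho_+)\mapsto(-b_z,-a_z,-\rho_+,-\rho_-)$. After reversing the labels $z$, this preserves Assumption 1(1)–(2) and the truth or falsity of (4).
- **Complementation:** $(\nu,\rho_-,\rho_+,p_z)\mapsto(-\nu,-\rho_-,-\rho_+,\pi_z-p_z)$.

For $l<u$, define
$$
m(l,u)=\frac{\phi(l)-\phi(u)}{\Phi(u)-\Phi(l)},\qquad \lambda(l,u)=\frac{\phi(u)}{\Phi(u)-\Phi(l)}.
$$
These are the mean, and the density at $u$, of a standard normal variable truncated to $[l,u]$. In particular, $l<m<u$ and $m+\lambda>0$. Differentiation gives
$$
\begin{aligned}
\partial_l m&=(m+\lambda)(m-l)>0, &\qquad \partial_u m&=\lambda(u-m)>0,\\
\partial_l\lambda&=\lambda(m+\lambda)>0, &\qquad \partial_u\lambda&=-\lambda(u+\lambda)<0.
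\end{aligned}\tag{A.2}
$$
We write $m_z=m(l_z,u_z)$ and $\lambda_z=\lambda(l_z,u_z)$.

**Lemma 2** (Admissible Set). *Under Assumption 1(1):*

*(a) If $0<P_z(\vartheta)<\pi_z$, then $l_z<u_z$, and $\nabla P_z$ is a positive multiple of $(1,-m_z,\lambda_z)$.*

*(b) For each $(\rho_-,\rho_+)\in(-1,1)^2$ and $p\in(0,\pi_z)$, exactly one $\nu$ solves $P_z=p$.*

*(c) $\mathcal A$ is open and connected.*

*Proof.* Fix the correlations. Then $P_z\to0$ as $\nu\to-\infty$, and $P_z\to\pi_z$ as $\nu\to\infty$. By (A.1), $\partial_\nu P_z$ has the sign of $u_z-l_z$. This difference is affine in $\nu$, with slope $\rho_-/\sigma_--\rho_+/\sigma_+$. There are three cases.

- If $\rho_+=\rho_-$, then $u_z>l_z$ everywhere, and $P_z$ increases strictly from $0$ to $\pi_z$.
- If $\rho_+>\rho_-$, then $P_z$ increases strictly from $0$ to a maximum and then decreases strictly to $\pi_z$. The set where $0<P_z<\pi_z$ is a left half-line, on which $u_z>l_z$.
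- If $\rho_+<\rho_-$, then $P_z$ decreases strictly from $0$ and then increases strictly to $\pi_z$. The set where $0<P_z<\pi_z$ is a right half-line, on which $u_z>l_z$.

This proves (a) and (b). The case does not depend on $z$, so the section of $\mathcal A$ above each pair of correlations is a nonempty interval. The set $\mathcal A$ is open by continuity. Its projection onto the connected set $(-1,1)^2$ is an open surjection with connected fibers, which gives (c). ∎

**Lemma 3** (Zeros). *Let $f_0,f_1$ be affine functions, not both identically zero, and let $g$ be a polynomial of degree one or two. Then $f_1-e^{g}f_0$ has at most three real zeros.*

*Proof.* If $f_0$ and $f_1$ are linearly dependent, the function equals $f\cdot(c_1-c_0e^g)$, with $f$ affine and nonzero and $(c_0,c_1)\ne0$. It has at most $1+2$ zeros.

Otherwise $f_0$ and $f_1$ have no common zero. Every zero then lies in $E=\{f_0f_1>0\}$ and solves $h=g$, where $h=\log(f_1/f_0)$. Put $r_i=f_i'/f_i$. Since $f_1'f_0-f_0'f_1$ is a nonzero constant, $r_1\ne r_0$ on $E$. Hence
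$$
(h-g)'''=2(r_1^3-r_0^3)\neq0 .
$$
By Rolle's theorem, each interval contained in $E$ has at most three zeros.

It remains to treat the case where $E$ consists of two rays and both contain a zero. Then $h(x)=h_\infty+\log\{(x-c_1)/(x-c_0)\}$. Replacing $(h,g)$ by $(-h,-g)$ if necessary, assume $c_0<c_1$. The function $h$ is increasing on each ray. It is strictly convex and above $h_\infty$ on the left ray, and strictly concave and below $h_\infty$ on the right ray. Any left zero $x_L$ and any right zero $x_R$ therefore satisfy $g(x_L)>g(x_R)$.

If $g$ is concave, then $h-g$ is strictly convex on the left ray and has at most two zeros there. Also, $g$ is decreasing on $[x_R,\infty)$ for every right zero $x_R$, so there is only one right zero.

If $g$ is convex, then $h-g$ is strictly concave on the right ray and has at most two zeros there. Also, $g$ is decreasing on $(-\infty,x_L]$ for every left zero $x_L$, so there is only one left zero. ∎

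**Lemma 4** (Truncated Normal Inequality). *Let $l_1<l_2<l_3$, $u_1<u_2<u_3$ and $l_z<u_z$. Define $\omega\in(0,1)$ by $m_2=(1-\omega)m_1+\omega m_3$, and put*
$$
\Delta=(1-\omega)\lambda_1+\omega\lambda_3-\lambda_2.
$$
*If $(l_2,u_2)$ lies on or above the line through $(l_1,u_1)$ and $(l_3,u_3)$, then $\Delta>0$.*

*Proof.* By (A.2), $m_1<m_2<m_3$, so $\omega$ is well defined. Parametrize the line by $l=x$ and $u=kx+c$, where $k>0$. The set $\mathcal J=\{x:u>l\}$ is a nonempty interval, so $(k,c)\ne(1,0)$. On $\mathcal J$, $m$ is strictly increasing, and we regard $\lambda$ as a function of $m$.

*Step 1: no three points of its graph are collinear.* Suppose that $\lambda=A+Bm$ at three points of $\mathcal J$. The function
$$
G(x)=A[\Phi(u)-\Phi(l)]+B[\phi(l)-\phi(u)]-\phi(u),\qquad x\in\mathbb R,
$$
vanishes at these points and tends to zero at $\pm\infty$. Hence $G'$ has at least four zeros. However,
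$$
\frac{G'(x)}{k\phi(u)}=[A+(1+B)u]-e^{g(x)}[A+Bl],\qquad g(x)=\frac{u^2-l^2}{2}-\log k.
$$
The polynomial $g$ is not constant, because $(k,c)\ne(1,0)$. The two brackets are not both identically zero, because $B$ and $1+B$ cannot both vanish. This contradicts Lemma 3.

*Step 2: $\lambda$ is strictly convex in $m$.* The second divided difference is continuous and nonzero on the connected set of ordered triples. So $\lambda$ is strictly convex or strictly concave in $m$.

If $k=1$, then $m$ ranges over $\mathbb R$, and a positive function on $\mathbb R$ cannot be strictly concave. If $k\ne1$, then $\mathcal J$ has a finite endpoint, at which $u-l\to0$. There $m$ has a finite limit and $\lambda\to\infty$, which also rules out concavity.

*Step 3: comparison with the line.* Let $(l^*,u^*)$ be the point of the segment from $(l_1,u_1)$ to $(l_3,u_3)$ at which $m=m_2$. By (A.2), either it equals $(l_2,u_2)$, or $l^*-l_2$ and $u^*-u_2$ have opposite signs. The point $(l_2,u_2)$ is on or above an increasing line through $(l^*,u^*)$, so $l^*\ge l_2$ and $u^*\le u_2$. By (A.2) and Step 2,
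$$
\lambda_2\le\lambda(l^*,u^*)<(1-\omega)\lambda_1+\omega\lambda_3 .\qquad∎
$$

**Lemma 5** (Two Equations Define One Arc). *Let Assumption 1(1) hold, with $a_1<a_3$ and $b_1<b_3$. Fix $p_z\in(0,\pi_z)$ for $z=1,3$. Suppose that the equations $P_1=p_1$ and $P_3=p_3$ have a solution in $\mathbb R\times(-1,1)^2$. Then their solution set is $\{(\nu(\kappa),\theta(\kappa),\kappa):\kappa\in K\}$, where $K$ is an open interval, $\nu(\cdot)$ and $\theta(\cdot)$ are smooth, and $\nu(\cdot)$ is not constant.*

*Proof.* *Step 1: there is at most one solution for each $\kappa$.* Let $N_z(\theta,\kappa)$ be the value of $\nu$ that solves $P_z=p_z$. By Lemma 2 and the implicit function theorem, $N_z$ is well defined and smooth, with
$$
\partial_\theta N_z=m_z,\qquad\partial_\kappa N_z=-\lambda_z,\tag{A.3}
$$
where the right sides are evaluated at $\nu=N_z$.

Wherever $N_1=N_3$, we have $l_1<l_3$ and $u_1<u_3$, so $\partial_\theta(N_3-N_1)=m_3-m_1>0$. For fixed $\kappa$, the angle $\theta$ ranges over an interval. A continuously differentiable function on an interval whose derivative is positive at every zero has at most one zero.

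Let $K\subset(-\pi,\pi)$ be the nonempty set of $\kappa$ for which a zero exists. By the implicit function theorem, $K$ is open and the solution depends smoothly on $\kappa\in K$.

*Step 2: there are at most two boundary solutions.* Consider solutions with $\nu\in\mathbb R$ and $(\rho_-,\rho_+)$ on the boundary of $[-1,1]^2$. Call such a solution *low* if $\rho_+=1$ or $\rho_-=-1$, and *high* if $\rho_+=-1$ or $\rho_-=1$. Complementation exchanges the two types. It therefore suffices to show that there is at most one low solution.

Suppose that $\rho_+=1$. If $\nu\ge b_1$, then $P_1=\Phi(b_1)-\Phi_2(a_1,\nu;\rho_-)\ge\pi_1$, which is impossible. Hence $\nu<b_1$, and
$$
p_z=\Pr(V>a_z,\ U\le\nu),\qquad z=1,3,\tag{A.4}
$$
where $(V,U)$ is standard bivariate normal with correlation $\rho_-$. It follows that $p_1\ge p_3$. The inequality is strict if $|\rho_-|<1$. It is also strict if $\rho_-=1$, because $p_3>0$ then forces $\nu>a_3$. Applying the reflection as well, we obtain:

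- If $\rho_+=1$, then $\nu<b_1$ and $p_1\ge p_3$, with equality only if $\rho_-=-1$.
- If $\rho_-=-1$, then $\nu<-a_3$ and $p_1\le p_3$, with equality only if $\rho_+=1$.

If $p_1=p_3$, a low solution has $(\rho_-,\rho_+)=(-1,1)$ and $\Phi(\nu)=p_1$, so it is unique. By reflection, it remains to consider $p_1>p_3$. Every low solution then has $\rho_+=1$ and solves (A.4).

We have $0<p_3<1-\Phi(a_3)$. So for each $\theta\in[-\pi/2,\pi/2]$, equation (A.4) with $z=3$ has a unique solution $\bar\nu(\theta)$, which is continuous in $\theta$. In the interior, $\bar\nu'(\theta)=\eta(l_3)$, where $\eta=\phi/(1-\Phi)$ is the strictly increasing normal hazard. Consequently,
$$
\frac{d}{d\theta}\Pr\big(V>a_1,\ U\le\bar\nu(\theta)\big)=\phi(\bar\nu)\,[1-\Phi(l_1)]\,[\eta(l_3)-\eta(l_1)]>0.
$$
At most one $\theta\in[-\pi/2,\pi/2]$ therefore solves (A.4) with $z=1$.

*Step 3: $K$ is an interval.* Let $\kappa_n\in K$ converge to $\bar\kappa\in\partial K$. The sequence $\nu(\kappa_n)$ is bounded, because $|P_1|\le\Phi(\nu)$ and $|\pi_1-P_1|\le\Phi(-\nu)$. The function $\Phi_2$ is continuous up to correlations $\pm1$, so a subsequence of the solutions converges to a solution whose angles differ by $\bar\kappa$. Since $\bar\kappa\notin K$, this is a boundary solution.

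By Step 2, $\partial K$ has at most two points. A nonempty bounded open subset of $\mathbb R$ with at most two boundary points is an interval.

*Step 4: $\nu(\cdot)$ is not constant.* Suppose that it is. By (A.3), $m_z\theta'(\kappa)=\lambda_z>0$ for $z=1,3$, so $m_1/\lambda_1=m_3/\lambda_3$. Since $m/\lambda=\phi(l)/\phi(u)-1$, we get $u_3^2-u_1^2=l_3^2-l_1^2$ on the whole arc. That is,
$$
\frac{(b_3-b_1)(b_1+b_3-2\rho_+\nu)}{\sigma_+^2}=\frac{(a_3-a_1)(a_1+a_3-2\rho_-\nu)}{\sigma_-^2}.
$$
The two endpoints of $K$ give distinct boundary solutions. By Step 2, one of them is low and not high. Take a sequence on the arc that converges to it.

If $\rho_+\to1$, the left side tends to $+\infty$, because the limit has $\nu<b_1$. Otherwise the left side is bounded. If $\rho_-\to-1$, the right side tends to $-\infty$, because the limit has $\nu<-a_3$. Otherwise the right side is bounded. At least one side diverges, which contradicts the equality. ∎

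We also use a standard consequence of degree theory (Fonseca and Gangbo, 1995, Chapter 3).

**Orientation property.** *If a continuously differentiable map from a connected open subset of $\mathbb R^3$ into $\mathbb R^3$ is injective, its Jacobian determinant does not take both signs.*

### A.2 Proof of Theorem 1

On $\mathcal A$, Lemma 2(a) and relevance give $l_z<u_z$, with both sequences increasing in $z$. Thus $\omega$ and $\Delta$ are defined as in Lemma 4. In the matrix with rows $(1,-m_z,\lambda_z)$, subtract from the second row $1-\omega$ times the first row and $\omega$ times the third. The second row becomes $(0,0,-\Delta)$, so the determinant is $-(m_3-m_1)\Delta$. Hence
$$
\operatorname{sign}\det\frac{\partial P}{\partial(\nu,\theta,\kappa)}=-\operatorname{sign}\Delta\quad\text{on }\mathcal A.\tag{A.5}
$$

**Part (i).** The points $(l_z,u_z)$ are obtained from $(a_z,b_z)$ by an increasing affine map of each coordinate. Condition (4) therefore puts $(l_2,u_2)$ on or above the line through the other two points. By Lemma 4, $\Delta>0$ on $\mathcal A$, and the Jacobian is nonsingular by (A.5).

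Fix $(p_1,p_2,p_3)\in P(\mathcal A)$, and define $N_z$ as in Lemma 5 for all three values of $z$. The solutions of (3) correspond to the zeros of
$$
Q(\kappa)=N_2(\theta(\kappa),\kappa)-\nu(\kappa)
$$
on the interval $K$. At such a zero, all three derivatives in (A.3) are evaluated at the same point of $\mathcal A$. We have $\nu'=m_z\theta'-\lambda_z$ for both $z=1$ and $z=3$. Averaging with weights $1-\omega$ and $\omega$ gives
$$
Q'=m_2\theta'-\lambda_2-\big[m_2\theta'-(1-\omega)\lambda_1-\omega\lambda_3\big]=\Delta>0.
$$
The derivative of $Q$ is positive at every zero, and $K$ is an interval. So $Q$ has at most one zero, and $P$ is injective on $\mathcal A$.

**Part (ii).** Let $k=(b_3-b_1)/(a_3-a_1)$. By reflection, assume $k\le1$. Fix $0<\rho_-\le\rho_+<1$ and let $\nu\to-\infty$. By the proof of Lemma 2, $\vartheta$ is eventually in $\mathcal A$.

In this limit $l_z\to\infty$, and $u_z-l_z$ is eventually bounded below by a positive constant. The normal tail estimate gives $\Phi(u_z)-\Phi(l_z)\sim\phi(l_z)/l_z$, and $l_z<m_z<l_z+1/l_z$. It follows that
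$$
\omega\to\frac{a_2-a_1}{a_3-a_1}\in(0,1),\qquad
\log\lambda_z=c\,\nu^2+r_z\nu+O(\log|\nu|),\qquad
r_z=\frac{\rho_+b_z}{\sigma_+^2}-\frac{\rho_-a_z}{\sigma_-^2},
$$
where $c$ does not depend on $z$. If one $r_z$ is strictly smallest, the corresponding $\lambda_z$ dominates the other two and determines the sign of $\Delta$.

First choose $\rho_-\le\rho_+$ with $\rho_-/\sigma_-^2=k\rho_+/\sigma_+^2$. Then $r_z$ is a positive multiple of $b_z-ka_z$. Because (4) fails, this is strictly smallest at $z=2$, so eventually $\Delta<0$. Next keep $\rho_+$ and choose $\rho_->0$ close to zero. Then $r_z$ is strictly smallest at $z=1$, so eventually $\Delta>0$.

By (A.5), Lemma 2(c) and the orientation property, $P$ is not injective on $\mathcal A$.

It remains to realize each $\vartheta\in\mathcal A$ by a model. Keep the distribution of $(S,Z)$, and let $Y_C^*$ take two values $y<y'$. On the events $\{S\le s_-\}$, $\{S\in C\}$ and $\{S>s_+\}$, set $\Pr(Y_C^*=y\mid S,Z=z)$ equal to
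$$
\frac{\Phi_2(a_z,\nu;\rho_-)}{\Phi(a_z)},\qquad\frac{P_z(\vartheta)}{\pi_z},\qquad\frac{\Phi(\nu)-\Phi_2(b_z,\nu;\rho_+)}{1-\Phi(b_z)},\tag{A.6}
$$
respectively. These numbers lie in $(0,1)$, and the resulting model satisfies Assumption 1 with parameter $\vartheta$. If potential wages outside $C$ are held fixed, its observed distribution depends on $\vartheta$ only through $P(\vartheta)$.

**Part (iii).** Lemma 5, with the two instrument values relabeled, gives the first claim. For the second, take any point of the arc. Keep the observed conditional distribution of $Y_C^*$ on $\{S\in C\}$, and use (A.6) on the other two events. This model satisfies the exclusion restrictions at both instrument values and reproduces the data. ∎

### A.3 Example for Remark 3

For $t>0$ and $\rho\in(0,1)$, let
$$
T(t,\rho)=\Phi_2(t,0;\rho)-\frac{\Phi(t)}2=\int_0^\rho\frac{\exp\{-t^2/[2(1-r^2)]\}}{2\pi\sqrt{1-r^2}}\,dr .
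$$
Then $\partial_tT<0<\partial_\rho T$. Fix $0<a<b$ and $\rho_+\in(0,1)$. There is $\rho_-\in(0,\rho_+)$ with $T(a,\rho_-)=T(b,\rho_+)$.

At $(a_z,b_z)=(a,b)$, the parameters $(0,\rho_-,\rho_+)$ and $(0,0,0)$ give the same value in (3). The difference between their values has a positive derivative in $a$ and a negative derivative in $b$. By the implicit function theorem, for small $\nu\ne0$ the parameters $(\nu,\rho_-,\rho_+)$ and $(0,0,0)$ give the same value along a strictly increasing curve of pairs near $(a,b)$.

Let the pairs $(a_z,b_z)$ fill this curve. The common value is $\pi_z/2$, so both parameters are admissible. Construction (A.6) then gives two observationally equivalent models with different values of $\Pr(Y_C^*\le y)$.

### A.4 Proof of Theorem 2

**Equation (5).** Differentiate (1) in $t$ and divide by the density $\phi(\mu_z(t))\mu_z'(t)$. For $r\in I$ and $y'\in\mathcal Y$, this gives a version of $\Pr(Y^*(r)\le y'\mid S=t,Z=z)$:
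$$
\Lambda_z(t,r,y')=\Phi(w)+\frac{\partial_t\arcsin\rho_z(t,r,y')}{\mu_z'(t)}\,\phi(w),\qquad
w=\frac{\nu_z(r,y')-\rho_z(t,r,y')\,\mu_z(t)}{\sqrt{1-\rho_z(t,r,y')^2}}.
$$
It is jointly continuous. Let $I_0\subset I$ be a compact interval, and let $r_n(t)$ round $t$ to a finite grid in $I_0$ whose mesh tends to zero. Summing over the cells of the grid,
$$
\Pr\big(S\in I_0,\,Y^*(r_n(S))\le y'\mid Z=z\big)=\int_{I_0}\Lambda_z(t,r_n(t),y')\,d\Phi(\mu_z(t))\ \longrightarrow\ \int_{I_0}\Lambda_z(t,t,y')\,d\Phi(\mu_z(t)).
$$
By path continuity, $Y^*(r_n(S))\to Y$ on $\{S\in I_0\}$. The limit therefore equals $\Pr(S\in I_0,Y\le y'\mid Z=z)$ at every continuity point $y'\in\mathcal Y$ of that function, and by right continuity at all $y'\in\mathcal Y$.

Thus $\Lambda_z(t,t,y')$ is a continuous version of the observed conditional distribution. It is the only one, because $S$ has a positive density on $I$. Evaluating it at $(s,y)$ gives (5).

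**Part (i).** For $k\in\mathbb R$, the function $\Phi(w)+k\phi(w)$ has limits $0$ and $1$ at $-\infty$ and $+\infty$, and derivative $\phi(w)(1-kw)$. Where $kw\ge1$, it exceeds $1$ if $k>0$ and is negative if $k<0$. It therefore takes each value in $(0,1)$ exactly once, at a point with $kw<1$.

For every $\kappa\in\mathbb R$, the first equation in (5) thus has a unique solution $w_z(\kappa)$. This solution is smooth, and
$$
w_z'(\kappa)=-\frac1{e_z},\qquad e_z=d_z-\kappa\,w_z(\kappa)>0.
$$
Define $\omega\in(0,1)$ by $\mu_2=(1-\omega)\mu_1+\omega\mu_3$, and let $L[x]=(1-\omega)x_1+\omega x_3-x_2$. Condition (6) says that $L[d]\le0$.

The map $(\nu,\rho)\mapsto(\alpha_0,\alpha_1)=(\nu,-\rho)/\sqrt{1-\rho^2}$ is a diffeomorphism onto $\mathbb R^2$. The second equation in (5) reads $w_z=\alpha_0+\alpha_1\mu_z$. Hence the solutions of (5) correspond one to one to the zeros of $Q(\kappa)=L[w(\kappa)]$.

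By strict convexity, $1/e_z\ge1/e_2-(e_z-e_2)/e_2^2$, with equality only if $e_z=e_2$. Therefore
$$
Q'=-L[1/e]\ \le\ \frac{L[e]}{e_2^2}=\frac{L[d]-\kappa Q}{e_2^2}\ \le\ -\frac{\kappa Q}{e_2^2}.\tag{A.7}
$$
It follows that $Q(\kappa)\exp\{\int_0^\kappa k\,e_2(k)^{-2}dk\}$ is nonincreasing.

If $Q$ has two zeros, it vanishes on the interval between them. Equality then holds throughout (A.7), so $e_1=e_2=e_3$ on that interval. Consequently $w_z-w_2$ is constant in $\kappa$ there, while $d_z-d_2=\kappa\,(w_z-w_2)$. This forces $w_z=w_2$ and $d_z=d_2$ for every $z$, and hence $q_1=q_2=q_3$.

Conversely, suppose that $d_z$ and $q_z$ do not depend on $z$. Then neither does $w_z(\kappa)$, so $\rho=0$. Every $\nu$ solves (5) with $\kappa=d_1[q_1-\Phi(\nu)]/\phi(\nu)$.

**Part (ii).** Wherever $0<q_z<1$, the gradient of the right side of (5) in $(\alpha_0,\alpha_1,\kappa)$ is a positive multiple of $(1,\mu_z,1/e_z)$. The Jacobian determinant thus has the sign of $L[1/e]$. Under (6), the convexity bound above shows that it vanishes exactly when $e_1=e_2=e_3$, as stated after the theorem.

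Now let $L[d]>0$. Consider the convex open set of $(\alpha_0,\alpha_1,\kappa)$ on which $0<\kappa<\min_zd_z$ and every $w_z<0$. There $0<q_z<1/2+\phi(0)<1$. On this set $e_z=d_z+f(\mu_z)$, where $f(\mu)=-\kappa(\alpha_0+\alpha_1\mu)$ can be any affine function that is positive at $\mu_1,\mu_2,\mu_3$.

Choose $f$ so that $e_1=e_3$. Then $L[e]=L[d]>0$ gives $e_2<e_1$, and so $L[1/e]<0$. Alternatively, choose $f(\mu)=1+M(\mu-\mu_1)$. As $M\to\infty$, $L[1/e]\to(1-\omega)/(d_1+1)>0$. By the orientation property, the map is not injective. ∎

### A.5 Proof of Theorem 3

**Step 1** (Identification and rank). At the true $\mu$, the population criterion at $\gamma$ exceeds its value at $\gamma(y)$ by
$$
R(\gamma,y)=\mathrm E\big[D\,\{q(Z;\gamma,\mu)-q(Z;\gamma(y),\mu)\}^2\big].
$$
Suppose that $R(\gamma,y)=0$. Since $\Pr(D=1\mid Z)>0$, for almost every $x$ there are three values of $Z_1$ at which the two functions agree and lie in $(0,1)$. By Assumption 3(2)–(3), these values satisfy Assumption 1(1)–(2), and (4) holds with equality.

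Theorem 1(i) gives $X'\beta=X'\beta(y)$ and $X'\delta_\pm=X'\delta_\pm(y)$ almost surely. Since $\mathrm E[XX']$ is nonsingular, $\gamma=\gamma(y)$.

Similarly, suppose that $h'H_yh=0$ for $h=(h_\beta,h_-,h_+)$. For almost every $x$, there are three such values of $Z_1$ at which the Jacobian of $P$ in $(\nu,\rho_-,\rho_+)$ annihilates
$$
\big(x'h_\beta,\ (1-\rho_-^2)\,x'h_-,\ (1-\rho_+^2)\,x'h_+\big).
$$
By Theorem 1(i), this vector is zero, so $h=0$.

The functions $R$ and $H_y$ are continuous on compact sets. Hence the smallest eigenvalue of $H_y$ is bounded away from zero. Likewise, for each $\epsilon>0$, $R$ is bounded away from zero on $\{(\gamma,y):\|\gamma-\gamma(y)\|\ge\epsilon\}$.

**Step 2** (Expansion). Under Assumption 3(1)–(2), the probit estimators satisfy
$$
\sqrt n\,(\hat\mu-\mu)=n^{-1/2}\sum_i\psi_\mu(W_i)+o_P(1).
$$
The denominator of $q$ is bounded away from zero on the support of $Z$, for first-step parameters in a small closed ball around $\mu$. So $q$ and its derivatives up to third order are bounded there, for $\gamma$ in the convex hull of $\Gamma$.

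The criterion, its gradient and its second derivatives are finite sums of products of two bounded classes. One is the VC class consisting of $D$ and the functions $D\,1(Y\le y)$. The other is Lipschitz in a compact finite-dimensional parameter. All three are therefore Donsker (van der Vaart and Wellner, 1996, Section 2.10).

The uniform law of large numbers and Step 1 give $\sup_y\|\hat\gamma(y)-\gamma(y)\|\to_P0$. With probability tending to one, the first-order conditions
$$
\frac1n\sum_{i=1}^nD_i\big[1(Y_i\le y)-q(Z_i;\hat\gamma(y),\hat\mu)\big]\,\partial_\gamma q(Z_i;\hat\gamma(y),\hat\mu)=0
$$
then hold for all $y$.

Expand them around $(\gamma(y),\mu)$. The residual has conditional mean zero at that point, so the derivative matrices converge in probability to $-H_y$ and $-J_y$, uniformly in $y$. Inverting $H_y$ gives the stated expansion. The Donsker property and the continuity of $H_y^{-1}$ and $J_y$ give weak convergence. ∎
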